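# Balanced Proxy Voting: Delegation That Never Hurts the Mean, and the Minimax Loss on Every Bounded Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A random sample of $n$ agents decides for an infinite population, and every other voter passes her vote to them, possibly in fractions. Passing it to the nearest agent is known to help in some settings and to hurt in others. We study how votes should be passed instead.

For the Mean mechanism we give a distance-based delegation rule that is unbiased and whose expected squared error never exceeds that of the unweighted sample. This holds for every population of finite variance, in every dimension and at every sample size. We then determine, up to a universal constant, the best worst-case loss of any delegation rule on any bounded domain. One variant of our rule attains it on all these domains at once. On the $d$-dimensional ball the optimal order is $n^{-2}$ for $d\le4$, $n^{-2}\sqrt{\log n}$ for $d=5$, and $n^{-1-4/(d-1)}$ for $d\ge6$. For the tallies of $k$ binary issues, the worst-case benefit of delegation has a threshold at $k\approx\log_2n$. We also give an unbiased rule that uses only nearest-proxy ballots and rankings among agents, and derive welfare bounds for the Median, Majority and Kemeny mechanisms.

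## 1 Introduction

Two proposals for improving representation date back more than fifty years. Tullock [21] wanted each legislator to cast as many votes as she has supporters. Mueller, Tollison and Willett [19] wanted legislators to be drawn by lot. The two fit together naturally: a city might draw a small panel of residents to set its budget, and let everyone else hand a vote to a panel member.

Cohensius, Mannor, Meir, Meirom and Orda [6] analyzed this combination, with each voter following the nearest panel member. For a uniform population on an interval, they showed that proxies reduce the squared error of the mean from order $1/n$ to order $1/n^2$. With many binary issues, however, they found that one agent can collect enough weight to become a dictator. Meir, Sandomirskiy and Tennenholtz [18] later showed that, with many issues, these weights have approximation ratio at least $9/8$ at any panel size, while an unweighted panel achieves $1+O(1/\sqrt n)$.

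The stated goal of [6] was to identify when proxies improve the outcome, and that paper left open whether better weights exist. The results above suggest that the answer depends on the population, which the designer does not know. We show that for the Mean mechanism a single rule is safe for all populations.

A voter who follows her nearest proxy minimizes her own displacement. When all displacements point the same way, their effects add up. Under our rule, the voter imagines herself in a group with a random half of the agents. She works out how the members of this group could delegate *to one another* with small displacements that sum to zero, and then carries out her own part of the plan. She needs no information about the other voters or about the population.

### 1.1 Contribution and Structure

Throughout, agents are sampled independently and voters follow the prescribed rule. Section 3 defines *balanced delegation* $D^0$ and its relaxations $D^\varepsilon$, $0<\varepsilon\le1$. Section 4 contains our main results, which concern the Mean mechanism.

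- **No harm.** For every population of finite variance and every $n$, the loss of $D^0$ is at most that of the unweighted sample. For a fixed population it is $o(1/n)$ (Theorem 3).
- **Optimality.** On every bounded domain, the minimax loss over all delegation rules is given, up to a universal constant, by an explicit geometric quantity. The rule $D^\varepsilon$ is within a factor $O(1/\varepsilon)$ of it, and never has more than $1+\varepsilon$ times the unweighted loss. The rule $D^0$ is within a constant factor of the best unbiased rule (Theorem 6).
- **Dimension.** We find the minimax rate on the ball of every fixed dimension, and $D^0$ attains it. The rate $1/n^2$ found in [6] can be guaranteed for all populations on the ball exactly when $d\le4$ (Theorem 7).

Section 5 treats binary issues. Section 6 shows that nearest-proxy ballots, together with rankings among agents, suffice for unbiased weights whose loss is at most a constant times the unweighted loss. Section 7 gives welfare bounds for other mechanisms. Table 1 collects the results.

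## 2 Preliminaries

Positions lie in a *domain* $\mathcal X$, a Borel subset of a separable real Hilbert space $H$ such as $\mathbb R^d$. As in [6], the population is a distribution $f$ on $\mathcal X$, and the positions $S=(s_1,\dots,s_n)$ of $n\ge2$ *agents* are i.i.d. from $f$. Let $Y\sim f$ be an independent voter. We write $\mu=\mathbb EY$ and assume $\sigma^2=\mathbb E\|Y-\mu\|^2<\infty$. Let
$$\rho_j=\mathbb E\min_{i\le j}\|Y-s_i\|^2 .$$
Since $Y$ almost surely lies in the support of $f$, dominated convergence gives $\rho_j\to0$.

**Proxies and weights.** A *delegation rule* $D$ measurably assigns to each position $y$ and profile $S$ a probability vector $D(y;S)$ over the agents. The weight of agent $i$ is
$$w_i=\int D_i(y;S)\,df(y).$$
Thus every voter has one vote, which she places without seeing the other voters. As the population is infinite, she may equally well name a single proxy by lottery. The nearest-proxy rule of [6] is a delegation rule. So is splitting the vote equally, which gives the unweighted *Basic* scenario $B$.

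**Mechanisms.** Until Section 7 we use the Mean mechanism, whose outcome is $\sum_iw_is_i$. On $\{0,1\}^k$ this is the vector of tallies on the $k$ issues.

**Evaluation.** The *loss* of $D$ is
$$\mathcal L^D(f,n)=\mathbb E\Big\|\sum_iw_is_i-\mu\Big\|^2 ,$$
so that $\mathcal L^B(f,n)=\sigma^2/n$. The rule is *unbiased* if $\mathbb E\sum_iw_is_i=\mu$ for every population on $\mathcal X$. The *minimax loss* of a domain is
$$R_n(\mathcal X)=\inf_D\sup_f\mathcal L^D(f,n).$$
Restricting the infimum to unbiased rules gives $R^{\rm unb}_n(\mathcal X)$. The competing rules may be tailored to $\mathcal X$ and may use the full positions of the voter and the agents.

## 3 Balanced Delegation

### 3.1 Delegating within a group

A *plan* for a group $z=(z_0,\dots,z_a)$ is a row-stochastic matrix $M$ with zero diagonal. Member $i$ gives the share $M_{ij}$ of her vote to member $j$, and her *displacement* is
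$$h_i=\sum_jM_{ij}z_j-z_i .$$
The plan is *balanced* if $\sum_ih_i=0$. Every doubly stochastic plan is balanced. Define
$$W_0(z)=\min_{M\text{ balanced}}\sum_i\|h_i\|^2,\qquad W_\varepsilon(z)=\min_M\Big\{\sum_i\|h_i\|^2+\frac2\varepsilon\Big\|\sum_ih_i\Big\|^2\Big\}\quad(0<\varepsilon\le1).$$
Clearly $W_\varepsilon\le W_0$, and $W_\varepsilon\le W_1/\varepsilon$ for $\varepsilon>0$.

For example, in the group $(0,1,2,5)$ on the line, the last member must move left by at least 3. The best balanced plan moves her to 2 and moves each of the others one unit to the right, so $W_0=12$. Equal splitting costs $224/9$.

These are convex quadratic programs. They depend only on pairwise distances, because $\|\sum_jc_jz_j\|^2=-\frac12\sum_{j,l}c_jc_l\|z_j-z_l\|^2$ whenever $\sum_jc_j=0$. Let $M^\varepsilon(z)$ be the optimal plan of least Frobenius norm. It is unique, so it commutes with relabeling the group. It is semialgebraic in the distances, so it is measurable.

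**The rule $D^\varepsilon$, for $0\le\varepsilon\le1$.** Let $a=\lceil n/2\rceil$. A voter at $y$ draws a uniformly random set $A$ of $a$ agents and delegates according to her own row of $M^\varepsilon(y,S_A)$. The vector $D^\varepsilon(y;S)$ is the average of this row over $A$. We write $\mathcal L^\varepsilon$ for the loss of this rule.

### 3.2 Two lemmas

The first lemma shows that balance within the imagined groups forces cancellation in the real population. We will need its exact constant.

**Lemma 1.** *Let $a\ge1$, $N=a+1$ and $n\ge2a-1$. Let $Z_0,\dots,Z_a,s_1,\dots,s_n$ be i.i.d. from a distribution $f$ on any measurable space. Let $h(y;x_1,\dots,x_a)$ be $H$-valued, square-integrable and symmetric in $x_1,\dots,x_a$. Put $h_i=h(Z_i;Z_{-i})$ and suppose that $\sum_{i=0}^ah_i=0$. Then*
$$U=\binom na^{-1}\sum_{A\subseteq[n],\,|A|=a}\int h(y;S_A)\,df(y)$$
*satisfies $\mathbb EU=0$ and $\mathbb E\|U\|^2\le\dfrac{a}{Nn}\,\mathbb E\|h_0\|^2$.*

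*Proof.* We use the Hoeffding decomposition [8, 12]. For $T\subseteq\{0,\dots,a\}$ let
$$h_{i,T}=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\mathbb E[h_i\mid Z_{T'}].$$
Each component integrates to zero in each of its arguments, so components with different $T$ are orthogonal. Also $\mathbb E[h_i\mid Z_A]=\sum_{T\subseteq A}h_{i,T}$ for every $A$.

By symmetry, if $|T|=r$ and $i\notin T$, then $h_{i,T}=\psi_r(Z_T)$ for a symmetric function $\psi_r$ that depends only on $r$. Let $v_r=\mathbb E\|\psi_r(Z_T)\|^2$.

The hypothesis gives $\sum_ih_{i,T}=0$ for every $T$. For $T=\emptyset$ this says $\psi_0=0$. For $1\le r\le a$ it says $\sum_{i\in T}h_{i,T}=-(N-r)\psi_r(Z_T)$. By Cauchy–Schwarz,
$$\sum_{i=0}^a\mathbb E\|h_{i,T}\|^2\ge\frac{(N-r)^2}{r}v_r+(N-r)v_r=\frac{N(N-r)}r\,v_r .$$
Sum over $T$, divide by $N$, and use $\binom Nr(N-r)=N\binom ar$. We get
$$\mathbb E\|h_0\|^2\ge\sum_{r=1}^a\frac Nr\binom ar v_r. \tag{1}$$

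On the other hand, $\int h(y;S_A)\,df(y)=\sum_{T\subseteq A}\psi_{|T|}(S_T)$. A given $r$-set lies in a fraction $\binom ar/\binom nr$ of the sets $A$. Hence $\mathbb EU=0$, and by orthogonality
$$\mathbb E\|U\|^2=\sum_{r=1}^a\frac{\binom ar^2}{\binom nr}v_r=\sum_{r=1}^a\gamma_r\,\frac Nr\binom arv_r,\qquad\text{where }\ \gamma_r=\frac{r\binom ar}{N\binom nr}.$$
Now $\gamma_1=a/(Nn)$, and for $1\le r<a$,
$$\frac{\gamma_{r+1}}{\gamma_r}=\frac{r+1}r\cdot\frac{a-r}{n-r}\le2\,\frac{a-1}{n-1}\le1 .$$
The claim follows from (1). ∎

The second lemma shows that balance costs little compared with following one's nearest neighbor.

**Lemma 2.** *Let $z_0,\dots,z_a$, $a\ge1$, be points of a metric space. Let $\nu(i)\ne i$ be a nearest neighbor of $i$, at distance $r_i$. From $\nu$ alone one can construct a permutation $\pi$ without fixed points such that $\sum_i\operatorname{dist}(z_i,z_{\pi(i)})^2\le4\sum_ir_i^2$.*

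*Proof.* The edges $\{i,\nu(i)\}$ cover all indices. Take an inclusion-minimal subset that still does. Each of its edges has an endpoint of degree one, so it is a disjoint union of stars. Its squared edge lengths sum to at most $\sum_ir_i^2$.

In each star, let $\pi$ be a cycle that starts at the center, visits the leaves in order and returns. If the star has edge lengths $l_1,\dots,l_m$, the squared steps sum to at most $l_1^2+\sum_{j<m}(l_j+l_{j+1})^2+l_m^2\le4\sum_jl_j^2$. ∎

## 4 Mean Voting in Any Dimension

In this section $a=\lceil n/2\rceil$, $N=a+1$, and $Z$ is a group of $N$ independent samples from $f$.

### 4.1 Balanced delegation does no harm

**Theorem 3.** *For every population of finite variance, every $n\ge2$ and every $0\le\varepsilon\le1$,*
$$\mathcal L^\varepsilon(f,n)\le(1+\varepsilon)\frac{a}{N^2n}\,\mathbb EW_\varepsilon(Z)\le(1+\varepsilon)\,\frac{\min\{\sigma^2,4\rho_a\}}n. \tag{2}$$
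*In particular, $\mathcal L^0(f,n)\le\mathcal L^B(f,n)$, and $n\mathcal L^0(f,n)\to0$ for fixed $f$. Moreover, $D^0$ is unbiased.*

*Proof.* Let $h(y;x_1,\dots,x_a)$ be the displacement of $y$ under $M^\varepsilon(y,x_1,\dots,x_a)$. It is square-integrable because $\|h\|\le\max_j\|x_j-y\|$. The error $\sum_iw_is_i-\mu$ is exactly the expression $U$ of Lemma 1. For $\varepsilon=0$ the lemma gives unbiasedness and the first inequality, since $\mathbb E\|h_0\|^2=\mathbb EW_0(Z)/N$.

For $\varepsilon>0$, write $h_i=(h_i-\bar h)+\bar h$ with $\bar h=\frac1N\sum_ih_i$, and split $U=U'+U''$ accordingly. Lemma 1 applies to $U'$, and $\sum_i\|h_i-\bar h\|^2\le\sum_i\|h_i\|^2$. Jensen's inequality gives $\mathbb E\|U''\|^2\le\mathbb E\|\bar h\|^2$. Therefore
$$\mathbb E\|U\|^2\le(1+\varepsilon)\Big(\mathbb E\|U'\|^2+\frac1\varepsilon\mathbb E\|U''\|^2\Big)\le(1+\varepsilon)\frac a{N^2n}\,\mathbb E\Big[\sum_i\|h_i\|^2+\frac n{a\varepsilon}\Big\|\sum_ih_i\Big\|^2\Big].$$
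As $n/a\le2$, the first inequality follows.

For the second, compare the optimal plan with two balanced ones. Equal splitting has $\mathbb E\|h_i\|^2=(1+1/a)\sigma^2$, so $\mathbb EW_\varepsilon(Z)\le N^2\sigma^2/a$. The permutation of Lemma 2 gives $\mathbb EW_\varepsilon(Z)\le4N\rho_a$. ∎

Since $a/N^2\le2/n$, we also have
$$\mathcal L^\varepsilon(f,n)\le\frac{2(1+\varepsilon)}{n^2}\sup_{z\in\mathcal X^N}W_\varepsilon(z). \tag{3}$$

### 4.2 Optimality on every bounded domain

We now show that a group with no cheap plan yields a hard population for *every* rule. We begin with a dual description of $W_\varepsilon$. Given a group $z$ and vectors $p_i,\lambda\in H$, put
$$\delta_i=\min_{j\ne i}\langle p_i+\lambda,\,z_j-z_i\rangle,\qquad e_i=2\delta_i-\|p_i\|^2 .$$

**Lemma 4.** *For $0\le\varepsilon\le1$,*
$$W_\varepsilon(z)=\sup_{p,\lambda}\Big\{\sum_ie_i-\frac\varepsilon2\|\lambda\|^2\Big\}.$$
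*If $z$ has diameter $\Delta$ and $i\ne j$, then $\delta_i+\delta_j\le\Delta(\|p_i\|+\|p_j\|)$ and $e_i+e_j\le2\Delta^2$.*

*Proof.* The cost of a plan equals
$$\sup_{p,\lambda}\Big\{\sum_i\big(2\langle p_i+\lambda,h_i\rangle-\|p_i\|^2\big)-\frac\varepsilon2\|\lambda\|^2\Big\},$$
where for $\varepsilon=0$ an unbalanced plan has infinite cost. The expression in braces is affine in $M$ and concave in $(p,\lambda)$, and the set of plans is compact and convex. By the minimax theorem we may minimize over $M$ first. Doing so row by row gives the formula.

Next, $\delta_i+\delta_j\le\langle p_i-p_j,z_j-z_i\rangle\le\Delta(\|p_i\|+\|p_j\|)$. The last claim follows from $2\Delta\|p\|-\|p\|^2\le\Delta^2$. ∎

**Proposition 5.** *Let $z$ be a group of at least 2 and at most $n+1$ points of $\mathcal X$. Let $D$ be any delegation rule, and let $R$ be the supremum of $\mathcal L^D(f,n)$ over populations supported on $z$. Then $W_1(z)\le98n^2R$. If $D$ is unbiased, then $W_0(z)\le98n^2R$.*

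*Proof.* Let $\Delta$ be the diameter of $z$. Put masses $1-1/n$ and $1/n$ on two points at distance $\Delta$. With probability $(1-1/n)^n\ge1/4$, all agents are at the first point and the error has norm $\Delta/n$. Thus
$$\Delta^2\le4n^2R. \tag{4}$$

Take $\varepsilon=1$ for the first claim and $\varepsilon=0$ for the second. Fix $p$ and $\lambda$. Let $*$ be an index minimizing $\langle\lambda,z_i\rangle$. Set aside $*$ and any one other index, and let $I$ be the set of remaining indices with $e_i>0$. By Lemma 4, $\sum_ie_i\le2\Delta^2+\sum_{i\in I}e_i$. In view of (4), it suffices to prove
$$\sum_{i\in I}e_i-\frac\varepsilon2\|\lambda\|^2\le90n^2R. \tag{5}$$
We may assume $I\ne\emptyset$. Note that $|I|\le n-1$. For $i\in I$ we have $\delta_i>0$, so the points indexed by $I\cup\{*\}$ are distinct.

*A random population.* Give these points masses $(f_i)$ drawn from the Dirichlet distribution with parameter 1 for each $i\in I$ and $n-|I|$ for $*$. Let $c_i$ be the number of agents at $z_i$. Given $S$, the masses are Dirichlet with total parameter $2n$. Their conditional means $\bar f_i$ satisfy $\bar f_i=(1+c_i)/(2n)$ for $i\in I$, and
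$$\mathbb E[f_if_j\mid S]=\frac{2n\bar f_i\bar f_j+\bar f_i\mathbf 1_{i=j}}{2n+1}.$$
For $i\in I$ we have $f_i\sim\mathrm{Beta}(1,n-1)$, so $\Pr(c_i=0)=\frac{n-1}{2n-1}$. Hence
$$\mathbb E\bar f_i=\frac1n,\qquad\mathbb E[\bar f_i\mathbf 1_{c_i=0}]=\frac\theta n,\qquad\text{where }\ \theta=\frac{n-1}{2(2n-1)}\ge\frac16. \tag{6}$$

Let $g_i=\sum_jD_j(z_i;S)s_j-z_i$ be the displacement of a voter at $z_i$. It depends only on $S$, and the error is $\sum_if_ig_i$. Writing $\bar g=\sum_i\bar f_ig_i$, we obtain
$$(2n+1)R\ge\mathbb E\Big[\sum_i\bar f_i\|g_i\|^2+2n\|\bar g\|^2\Big]. \tag{7}$$

*Using the dual solution.* For $i\in I$ we have $\|g_i\|^2\ge2\theta\langle p_i,g_i\rangle-\theta^2\|p_i\|^2$. Also
$$\mathbb E\,2n\|\bar g\|^2\ge2\theta\,\mathbb E\langle\lambda,\bar g\rangle-\frac{\varepsilon\theta^2}{2n}\|\lambda\|^2 .$$
For $\varepsilon=1$ this follows by completing the square. For $\varepsilon=0$ it holds because an unbiased rule has $\mathbb E\bar g=0$.

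The choice of $*$ gives $\langle\lambda,g_*\rangle\ge0$. For $i\in I$, the definition and positivity of $\delta_i$ give $\langle p_i+\lambda,g_i\rangle\ge\delta_i\mathbf 1_{c_i=0}$. Substituting in (7) and using (6),
$$(2n+1)R\ge\sum_{i\in I}\mathbb E\big[\bar f_i\big(2\theta\delta_i\mathbf 1_{c_i=0}-\theta^2\|p_i\|^2\big)\big]-\frac{\varepsilon\theta^2}{2n}\|\lambda\|^2=\frac{\theta^2}n\Big(\sum_{i\in I}e_i-\frac\varepsilon2\|\lambda\|^2\Big).$$
Since $36n(2n+1)\le90n^2$, this proves (5). ∎

**Theorem 6.** *Let $\mathcal X$ be any bounded domain, let $n\ge2$, and let $W=\sup_{z\in\mathcal X^N}W_1(z)$. Then*
$$\frac W{98n^2}\le R_n(\mathcal X)\le\frac{4W}{n^2}.$$
*Further, for $0<\varepsilon\le1$,*
$$\sup_f\mathcal L^\varepsilon(f,n)\le\frac{400}\varepsilon R_n(\mathcal X),\qquad\text{and}\qquad\sup_f\mathcal L^0(f,n)\le200\,R^{\rm unb}_n(\mathcal X).$$

*Proof.* Combine (3) with Proposition 5, using $W_\varepsilon\le W_1/\varepsilon$ when $\varepsilon>0$. ∎

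The rules $D^\varepsilon$ do not depend on $\mathcal X$. Knowing the domain in advance is therefore worth at most a constant factor.

### 4.3 The Euclidean ball

**Theorem 7.** *Fix $d$ and let $\mathcal X$ be the unit ball of $\mathbb R^d$. Up to factors that depend only on $d$, both $R_n(\mathcal X)$ and $\sup_f\mathcal L^0(f,n)$ equal*
$$n^{-2}\ \text{ if }d\le4,\qquad n^{-2}\sqrt{\log n}\ \text{ if }d=5,\qquad n^{-1-4/(d-1)}\ \text{ if }d\ge6 .$$

The upper bound rests on a counting lemma. We use the volume product inequality (see [16]): if $U\subset\mathbb R^m$ is a convex body with the origin in its interior and $U^\circ$ is its polar, then $\operatorname{vol}(U)\operatorname{vol}(U^\circ)\ge c_m>0$. Implicit constants in this subsection depend only on $d$.

**Lemma 8.** *Let $m=d-1\ge1$ and let $I$ be a finite set with $|I|\ge2$. Suppose that $z_i,p_i,\lambda\in\mathbb R^d$ and $t_i\in(0,8]$ satisfy $\|z_i\|\le1$, $\|p_i\|\le t_i$, and*
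$$\langle p_i+\lambda,z_j-z_i\rangle\ge t_i^2/2\qquad\text{for all distinct }i,j\in I.$$
*For $l\ge0$ let $\tau_l=8\cdot2^{-l}$, and let $N_l$ count the indices with $\tau_l/2<t_i\le\tau_l$. Then $\sum_lN_l^2\tau_l^m=O(1)$.*

*Proof.* We split $I$ into two classes and prove the bound for each separately.

*Indices with $t_i\ge\|\lambda\|/2$.* Here $0<\|p_i+\lambda\|\le3t_i$. So the unit vector $u_i$ along $p_i+\lambda$ satisfies $\langle u_i,z_j-z_i\rangle\ge t_i/6$. Choose $\beta_i\ge1$ so that $y_i=z_i-\beta_iu_i$ has norm 2. Then
$$\|y_i-y_j\|^2\ge4\langle z_i-z_j,\,\beta_ju_j-\beta_iu_i\rangle\ge\tfrac23(t_i+t_j).$$
The balls of radius $\sqrt{t_i}/2$ around the points $y_i$ thus cut disjoint caps from the sphere of radius 2. Comparing areas gives $\sum_lN_l\tau_l^{m/2}=O(1)$, which implies the bound.

*Indices with $t_i<\|\lambda\|/2$.* From now on all indices belong to this class. Choose coordinates in $\mathbb R^m\times\mathbb R$ with $\lambda=(0,\Lambda)$, $\Lambda>0$. Write $z_i=(x_i,\zeta_i)$ and $p_i=(p_i',p_i'')$. Then $\kappa_i=\Lambda/(\Lambda+p_i'')$ lies in $[2/3,2]$. Put $G_i=3\Lambda\zeta_i$ and $P_i=-3\kappa_ip_i'$, so that $\|P_i\|\le6t_i$. Multiplying the hypothesis by $3\kappa_i$ gives
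$$\Gamma_{ji}:=G_j-G_i-\langle P_i,x_j-x_i\rangle\ge t_i^2\qquad(j\ne i).$$
With $\Gamma_{ii}=0$, direct expansion shows that
$$\langle P_j-P_i,x_r-x_i\rangle=\Gamma_{ri}+\Gamma_{ij}-\Gamma_{rj}\le\Gamma_{ri}+\Gamma_{ij}. \tag{8}$$
Taking $r=j\ne i$ in the equality shows that the $x_i$ are distinct, and so are the $P_i$.

We give each index one cell in position space and one in slope space. Define affine functions $\ell_i(x)=G_i+\langle P_i,x-x_i\rangle+t_i^2/2$. For $j\ne i$,
$$b_{ij}:=\ell_i(x_i)-\ell_j(x_i)=\Gamma_{ij}+\frac{t_i^2-t_j^2}2\ge\frac{t_i^2+\Gamma_{ij}}2\ge\frac{t_i^2+t_j^2}2. \tag{9}$$
Let
$$U_i=\{u:\|u\|\le1,\ \langle P_j-P_i,u\rangle\le b_{ij}\text{ for all }j\ne i\},\qquad V_i=\frac{t_i^2}2\,U_i^\circ .$$
On $x_i+U_i$, the function $\ell_i$ is the largest of the $\ell_j$. These sets therefore have disjoint interiors. They lie in the ball of radius 2, so $\sum_i\operatorname{vol}(U_i)=O(1)$.

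The set $V_i$ is the convex hull of the ball of radius $t_i^2/2$ and the points $t_i^2(P_j-P_i)/(2b_{ij})$. We claim that every $v\in V_i$ satisfies
$$\|v\|\le9t_i\qquad\text{and}\qquad\langle v,x_r-x_i\rangle\le\Gamma_{ri}\quad(r\ne i).$$
On the ball this follows from $t_i\le8$ and $\|x_r-x_i\|\le2$. For the other generating points, (8) and (9) give
$$\|v\|\le\frac{6t_i^2(t_i+t_j)}{t_i^2+t_j^2}\le9t_i,\qquad\langle v,x_r-x_i\rangle\le t_i^2\,\frac{\Gamma_{ri}+\Gamma_{ij}}{t_i^2+\Gamma_{ij}}\le\Gamma_{ri},$$
where the last step uses $\Gamma_{ri}\ge t_i^2$. This proves the claim.

It follows that for $q\in P_i+V_i$, the index $r=i$ minimizes $G_r-\langle q,x_r\rangle$. So the sets $P_i+V_i$ also have disjoint interiors, and each lies within distance $15t_i$ of the origin. Now sum over the indices counted by $N_l$. The volume product inequality and Cauchy–Schwarz give
$$(N_l\tau_l^m)^2=O\Big(\sum\operatorname{vol}(U_i)\cdot\sum\operatorname{vol}(V_i)\Big)=O\Big(\tau_l^m\sum\operatorname{vol}(U_i)\Big).$$
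Divide by $\tau_l^m$ and sum over $l$. ∎

*Proof of Theorem 7.* **Upper bounds.** The case $d=1$ follows from $d=2$, so let $m=d-1\ge1$. By (3) and Lemma 4, we must bound $\sum_ie_i$ for a group of $N$ points.

Let $I=\{i:e_i>0\}$. If $|I|\le1$, Lemma 4 bounds the sum by 8. Otherwise put $t_i=\sqrt{2\delta_i}>\|p_i\|$ for $i\in I$. Lemma 4 gives $t_i^2+t_j^2\le4(t_i+t_j)$ for distinct $i,j\in I$, so the largest $t_i$ is at most 8. Thus Lemma 8 applies, and $\sum_ie_i\le\sum_lN_l\tau_l^2$.

- If $m\le3$, then $N_l\tau_l^2=O(\tau_l^{2-m/2})$, and the sum is $O(1)$.
- If $m=4$, the levels with $\tau_l\le N^{-1/2}$ contribute at most 1. There are $O(\log N)$ other levels. By Cauchy–Schwarz they contribute $O(\sqrt{\log N})$.
- If $m\ge5$, the levels with $\tau_l\le N^{-2/m}$ contribute at most $N^{1-4/m}$. The others contribute $O(\sum\tau_l^{2-m/2})=O(N^{1-4/m})$.

**Lower bounds.** For $d\le4$ use (4). For $d\ge6$, take $n$ points on the unit sphere at pairwise distance at least $\eta=\Omega(n^{-1/(d-1)})$. Then $\langle z_i,z_i-z_j\rangle\ge\eta^2/2$ for $j\ne i$, so every plan has $\|h_i\|\ge\eta^2/2$. Hence $W_1\ge n\eta^4/4$, and Proposition 5 gives the bound.

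For $d=5$ we may assume that $n$ is large. Let $L=\lfloor\frac15\log_2n\rfloor$ and $t_l=4^{-l}/L$. Cut $[\frac12,1]$ into equal intervals $J_1,\dots,J_L$, numbered from the right. Let $\varphi$ be the convex function with $\varphi(\frac12)=0$ whose derivative rises linearly from $t_l$ to $4t_l$ across $J_l$. Thus $\varphi''=6Lt_l$ on $J_l$.

Cut $J_l$ into $2^l$ equal pieces, and fix a maximal $\sqrt{t_l}$-separated set of unit vectors in $\mathbb R^4$. This set has $\Theta(t_l^{-3/2})$ elements. For each midpoint $r$ of a piece and each vector $u$ in the set, include the point $(ru,\varphi(r))$ in the group, at level $l$. There are $O(L^{3/2}16^L)\le n$ points in all. They lie in the ball of radius $\sqrt2$, and rescaling them changes $W_1$ only by a factor of 2.

Let $\kappa=1/96$ and $\lambda=(0,\kappa)$. For $z_i=(ru,\varphi(r))$ at level $l$, let $p_i=(-\kappa\varphi'(r)u,0)$. For another point $z_j=(r'u',\varphi(r'))$,
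$$\frac1\kappa\langle p_i+\lambda,z_j-z_i\rangle=\big[\varphi(r')-\varphi(r)-\varphi'(r)(r'-r)\big]+\tfrac12\varphi'(r)\,r'\|u-u'\|^2 .$$
Both terms are nonnegative. If $r'=r$, the second is at least $t_l^2/4$. If $r'\ne r$, then by convexity the first is at least its value at an endpoint of the piece containing $r$. That value is $3Lt_l\big(2^{-l}/(4L)\big)^2=3t_l^2/16$.

So $\delta_i\ge\kappa t_l^2/6$ and $\|p_i\|\le4\kappa t_l$, whence $e_i\ge\kappa t_l^2/6$. Each level contributes $\Omega(2^lt_l^{1/2})=\Omega(L^{-1/2})$ to $\sum_ie_i$. Lemma 4 gives $W_1=\Omega(\sqrt L)$, and Proposition 5 completes the proof. ∎

## 5 Binary Issues

On $\mathcal X=\{0,1\}^k$, squared Euclidean distance is Hamming distance. A voter using $D^0$ therefore needs only the numbers of pairwise disagreements within her group. The worst-case loss in the Basic scenario is $k/(4n)$.

**Theorem 9.** *(A) Every population on $\{0,1\}^k$ satisfies $\mathcal L^0(f,n)\le2^{k+4}/n^2$.*

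*(B) For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that $R_n(\{0,1\}^k)\ge c_\gamma k/n$ whenever $2\le n\le2^{(1-\gamma)k}$.*

*Proof.* (A) In any group, let $r_i$ be the Hamming distance from $z_i$ to its nearest neighbor. The open Hamming balls of radii $r_i/2$ around the points are disjoint, and the $i$-th contains at least $r_i/2$ vertices. So $\sum_ir_i\le2^{k+1}$. Lemma 2, applied to Euclidean distance, gives $W_0\le2^{k+3}$. Now use (3).

(B) Let $\beta<1/2$ have binary entropy $\gamma$. A Hamming ball of radius $\beta k$ contains at most $2^{\gamma k}$ vertices, so we can greedily choose $n$ points at pairwise distance at least $\beta k$. In each coordinate, the differences $z_j-z_i$ for fixed $i$ are all nonnegative or all nonpositive. Hence every plan has $\|h_i\|_1\ge\beta k$, and so $\|h_i\|^2\ge\beta^2k$. Proposition 5 gives the claim with $c_\gamma=\beta^2/98$. ∎

With $k\le\log_2n$ issues, balanced delegation thus improves the worst-case loss by a factor that tends to infinity with $n$. Once $k$ exceeds $\log_2n$ by a fixed factor, no delegation rule improves it by more than a constant. Theorem 3 still gives a gain for any particular population in which $\rho_a$ is small compared with $\sigma^2$.

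## 6 Nearest-Proxy Ballots

The rules $D^\varepsilon$ use numerical distances. We now give a rule that asks a voter only whom she is closest to. It works in any separable metric space, with $\rho_j$ defined by that metric.

**The ordinal rule.** Let $b=\lfloor(n+1)/3\rfloor$, and *list* the first $b$ agents on the ballot. The listed agents rank one another by distance. Every voter and every unlisted agent names the listed agent $\alpha(x)$ nearest to her position $x$, with ties broken by index. A vote is then redirected as follows.

1. Form a group $z_0,\dots,z_b$ from the voter and $b$ random unlisted agents, in uniformly random order.
2. Apply Lemma 2 to the points $\alpha(z_0),\dots,\alpha(z_b)$. The ballots and rankings suffice to find nearest neighbors among these points.
3. Pass the vote to the voter's image under $\pi$.

The weights are thus obtained by multiplying the ballot counts by a stochastic matrix that depends only on the agents' reports. Listed agents receive no weight. In the next theorem, $u$ may describe opinions on an issue that arises after the weights are set.

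**Theorem 10.** *Under the ordinal rule, for every population, every $n\ge2$ and every square-integrable $H$-valued function $u$, the outcome $\hat u=\sum_iw_iu(s_i)$ has mean $\mathbb Eu(Y)$, and*
$$\mathbb E\|\hat u-\mathbb Eu(Y)\|^2\le\frac8n\,\mathbb E\|u(Y)-\mathbb Eu(Y)\|^2 .$$
*If $u$ is 1-Lipschitz, the left side is also at most $200\rho_b/n$.*

*Proof.* Condition on the listed agents and their rankings. Averaging $\pi$ over the random order gives a doubly stochastic plan $M$ that commutes with relabeling. So the quantities $h_i=\sum_jM_{ij}u(z_j)-u(z_i)$ sum to zero. The number of unlisted agents is at least $\max\{2b-1,n/2\}$. Lemma 1 gives unbiasedness. After Jensen's inequality and removal of the conditioning, it also bounds the mean squared error by
$$\frac2n\,\mathbb E\,\frac1{b+1}\sum_i\|u(z_{\pi(i)})-u(z_i)\|^2 .$$
Since $\pi$ is a permutation, the sum is at most $4\sum_i\|u(z_i)-\mathbb Eu(Y)\|^2$. This proves the first bound.

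For the second, let $A_i=\operatorname{dist}(z_i,\alpha(z_i))$, and let $z_j$ be a nearest neighbor of $z_i$ in the group, at distance $r_i$. As $\alpha(z_j)$ is the listed agent nearest to $z_j$,
$$\operatorname{dist}(\alpha(z_i),\alpha(z_j))\le2\operatorname{dist}(\alpha(z_i),z_j)\le2(A_i+r_i).$$
By Lemma 2 and the triangle inequality,
$$\Big(\sum_i\operatorname{dist}(z_i,z_{\pi(i)})^2\Big)^{1/2}\le2\|A\|_2+4\|A+r\|_2\le6\|A\|_2+4\|r\|_2 .$$
Both $A_i$ and $r_i$ are distances to the nearest of $b$ independent samples, so $\mathbb EA_i^2=\mathbb Er_i^2=\rho_b$. By Minkowski's inequality, the expected square of the right side is at most $100(b+1)\rho_b$. ∎

## 7 Median, Majority and Kemeny Voting

A separable metric space has *negative type* if there is a map $\phi$ into a Hilbert space with $\|\phi(x)-\phi(y)\|^2=\operatorname{dist}(x,y)$ [20]. Fix a set $O$ of feasible outcomes in such a space, and consider the mechanism that chooses $\hat o\in O$ to minimize $\sum_iw_i\operatorname{dist}(s_i,o)$. This covers the coordinate-wise Median ($\ell_1$ distance), the geometric Median ($\ell_2$), Majority (Hamming) and Kemeny's rule on rankings (Kendall tau).

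The social cost of $o$ is $C(o)=\mathbb E\operatorname{dist}(Y,o)$. We assume that $\hat o$ exists and is chosen measurably, and that $C$ attains a minimum $C^*\in(0,\infty)$ at some $o^*\in O$. In this section $D^0$ and $\rho_j$ refer to the embedded positions, so $\rho_j=\mathbb E\min_{i\le j}\operatorname{dist}(Y,s_i)$.

**Theorem 11.** *In this setting,*
$$\frac{\mathbb EC(\hat o)}{C^*}\le1+\sqrt{\frac{8\eta}n}+\frac{4\eta}n,$$
*where $\eta=\min\{1,4\rho_a/C^*\}$ under $D^0$, and $\eta=\min\{8,200\rho_b/C^*\}$ under the ordinal rule.*

*Proof.* Let $\xi=\sum_iw_i\phi(s_i)-\mathbb E\phi(Y)$ and $r=C(\hat o)-C^*$. Up to a term independent of $o$, the difference $C(o)-\sum_iw_i\operatorname{dist}(s_i,o)$ equals $2\langle\xi,\phi(o)\rangle$. By the optimality of $\hat o$, and since $\operatorname{dist}(\hat o,o^*)\le C(\hat o)+C^*$,
$$r\le2\langle\xi,\phi(\hat o)-\phi(o^*)\rangle\le2\|\xi\|\sqrt{r+2C^*}.$$
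Solving this quadratic inequality gives $r\le4\|\xi\|^2+\sqrt{8C^*}\,\|\xi\|$. Hence
$$\mathbb Er\le4\,\mathbb E\|\xi\|^2+\sqrt{8C^*\,\mathbb E\|\xi\|^2}. \tag{10}$$
The variance of $\phi(Y)$ is $\frac12\mathbb E\operatorname{dist}(Y,s_1)\le C^*$. So Theorem 3 gives $\mathbb E\|\xi\|^2\le\eta C^*/n$ under $D^0$. For the ordinal rule, apply Theorem 10 to $u=\phi$ and the metric $\sqrt{\operatorname{dist}}$, which induces the same ballots and rankings. ∎

**Corollary 12.** *Majority on $k$ binary issues with the weights of $D^0$ has approximation ratio $1+O(\min\{n^{-1/2},\,2^{k/2}/n\})$, uniformly over $k$ and over all populations.*

*Proof.* If $C^*\ge1/4$, use (10) with $\mathbb E\|\xi\|^2\le\min\{C^*/n,\,2^{k+4}/n^2\}$. If $C^*<1/4$, every issue has a minority share below $1/4$. Issue $j$ is then decided wrongly only if $|\xi_j|>1/4$, at an extra cost of at most 1. So $\mathbb Er\le16\,\mathbb E\|\xi\|^2\le16C^*/n$. ∎

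In comparison, the unweighted sample has ratio $1+\Theta(n^{-1/2})$ already for one issue [18].

## 8 Discussion and Related Work

| Loss of the Mean | Basic scenario | Balanced rule $D^0$ | Lower bound for all rules |
|---|---|---|---|
| Any $f$ of finite variance | $\sigma^2/n$ | $\le\min\{\sigma^2,4\rho_a\}/n$ | — |
| Ball, $d\le4$ | $\Theta(1/n)$ | $\Theta(n^{-2})$ | same order as $D^0$ |
| Ball, $d=5$ | $\Theta(1/n)$ | $\Theta(n^{-2}\sqrt{\log n})$ | same order as $D^0$ |
| Ball, fixed $d\ge6$ | $\Theta(1/n)$ | $\Theta(n^{-1-4/(d-1)})$ | same order as $D^0$ |
| $k$ binary issues | $k/(4n)$ | $\le\min\{k/(4n),2^{k+4}/n^2\}$ | $c_\gamma k/n$ if $n\le2^{(1-\gamma)k}$ |

*Table 1: The main bounds. All rows but the first are worst cases over the population.*

The model is due to Cohensius et al. [6], whose positive theorems for the Mean under random participation cover the uniform distribution on an interval, and pairs of agents drawn from a symmetric single-peaked distribution. The closest later work is that of Meir et al. [18], in a finite-population version of the model. They show that nearest-proxy weights help greatly with a few i.i.d. issues. They also show that, with many issues, an unweighted sample is worst-case optimal within a broad class of distance-based rules. Theorem 9(B) is a counterpart for tallies that already applies with logarithmically many issues. Theorem 3 shows that guarding against this worst case does not require giving up the gains on other populations.

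Kahng, Mackenzie and Procaccia [15] introduced "do no harm" and "positive gain" as requirements for liquid democracy, and showed that local mechanisms cannot meet both. Their model has a ground truth and a social network, and its benchmark is a vote by everyone, so their impossibility result does not apply here. Zhang and Grossi [22] study split delegations in a truth-tracking model. Anshelevich et al. [2] study how to place proxies on a line.

In statistics, nearest-proxy weights correspond to matching estimators, whose bias in higher dimension is well known [1] and can be reduced by regression [14]. The control neighbors of Leluc et al. [17] achieve mean squared error $O(n^{-1-2/d})$ for Lipschitz functions when balls of radius $r$ have mass of order $r^d$, using weights that may be negative. Theorem 10 recovers this rate with nonnegative weights, and its bound in terms of $\rho_b$ needs no regularity.

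Hayakawa [11] studies nonnegative weights chosen by a planner who knows the population mean. On the unit ball such a planner reaches error $O(d/n)$ with probability at least $1-2^{-d}$. Our lower bounds do not apply to this planner. They measure the cost of having each voter place one vote on her own.

Several of our tools are borrowed. Treating a new point symmetrically with the sample is the idea behind one-inclusion prediction [10]. The link between balanced transports and unbiased sampling is familiar from point processes [13], and the effect of subsample averaging on Hoeffding components from bagging [5]. The Dirichlet prior is standard [9]. Lemma 8 uses Dudley's projection to an enclosing sphere [7], and a pairing of primal and dual cells in the spirit of Arya, da Fonseca and Mount [3].

**Strategic behavior.** We assumed random participation and voters who follow the rule. Balanced delegation sometimes sends a vote away from the voter's favorite agent. Its behavior under strategic participation [6] or strategic positioning [4] remains to be studied.

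Two other questions remain open. Our exact no-harm guarantee concerns the Mean; for Median, Majority and Kemeny outcomes we prove welfare bounds, but no population-by-population comparison with the Basic scenario. Also, $D^0$ does no harm, while $D^\varepsilon$ is nearly minimax among all rules on every bounded domain. We do not know whether one rule has both properties.
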